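# Linear moment inversion for positive random variables

Claude

*Autonomous unpublished manuscript*

The moment density estimator of Mnatsakanov and Ruymgaart is derived from a series, linear in the moments, that is proposed for recovering any moment-determinate distribution function. That series works only when the moment generating function is entire. We determine what linear formulas can recover, assuming throughout that they recover point masses. A formula with uniformly bounded kernel exists for the law $F$ of $X\ge0$ if and only if $\mathbf Ee^{s\sqrt X}<\infty$ for all $s$. Without boundedness, $F$ can be recovered together with all its conditional laws if and only if polynomials are dense in $L_1((1+t)^k\,dF)$ for every $k$. This covers every determinate law and some indeterminate ones. One formula made of finite sums recovers a whole class in this sense if and only if the class integrates a single weight solving Bernstein's approximation problem. No linear formula recovers all laws satisfying Carleman's condition.

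**Keywords:** Stieltjes moment problem; moment density estimator; inversion formula; weighted polynomial approximation; Carleman's condition

**AMS Subject Classifications:** Primary: 44A60; Secondary: 41A10, 62G05

## 1. Introduction

Mnatsakanov and Ruymgaart [1,2] recover a cumulative distribution function (cdf) $F$ on the half-line from its moments by a double series, reproduced in Equation (1) below. Its main attraction is linearity: estimated or transformed moments can be inserted directly, as is needed in biased sampling and multiplicative censoring.

The series is stated in [1] for moment-determinate $F$. However, it diverges for large values of its parameter at all three distributions simulated there, including Exp(1). The estimator of [1] is defined by an integral and is not affected. But one is led to ask whether the series can be repaired. Is there a linear formula for all determinate laws? If not, which laws can be recovered linearly?

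Several sufficient conditions are known. On a bounded interval there is Hausdorff's formula [3,4], and on the half-line one can use transformed moments in place of power moments [5]. Carleman [6] gave linear summation methods for each fixed quasi-analytic class; see Kiro [7] for recent work on summation methods in Carleman classes. Nonlinear methods, such as Gauss quadrature, recover every determinate law [3,8]. We know of no earlier necessary and sufficient conditions for linear recovery.

The closest result is due to Bakan [9]. He showed that polynomials are dense in $L_p$ of a given measure exactly when it admits a representation through a solution of Bernstein's weighted approximation problem. His weight belongs to one measure and, in our normalization, may take the value $+\infty$. We need a finite continuous weight that serves a whole class at once.

Our main results are the following, for formulas that recover point masses.

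- Formulas that return distribution functions, as (1) does, have a largest possible domain. It consists of the laws with $\mathbf Ee^{s\sqrt X}<\infty$ for all $s$, and an explicit series attains it.
- For general formulas we require that the conditional laws of $F$ be recovered as well. Every determinate law then has a formula of its own. The classes served by one formula with finite sums are exactly those that integrate one Bernstein weight.
- No formula serves all determinate laws. If conditional laws are included, continuum many formulas are needed, and the cube of a Poisson variable admits no formula that is scale-equivariant like (1).

Section 2 contains the definitions. Bounded formulas are treated in Section 3, and the general characterizations are proved in Section 4. Section 5 deals with equivariance and with the non-existence of a universal formula. In Section 6 the results are compared with the original series.

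## 2. Construction of linear formulas and assumptions

All laws are on $[0,\infty)$ and have finite moments $\mu(j)=\mu_F(j)=\int t^j\,dF(t)$. We use the same letter for a law and its cdf, and $X$ has law $F$. The law is *determinate* if no other law on $[0,\infty)$ has the same moments. By Carleman's theorem [3], this is the case if

$$\sum_{j\ge1}\mu(j)^{-1/(2j)}=\infty,$$

and we then call $F$ a *Carleman law*. The operator of [1] is

$$(\mathcal K_\alpha^{-1}\mu)(x)=\sum_{k\le\alpha-2}\frac1{k!}\Big(\frac\alpha x\Big)^k\sum_{j=k}^\infty\frac1{(j-k)!}\Big(-\frac\alpha x\Big)^{j-k}\mu(j),\qquad \alpha=2,3,\dots\tag{1}$$

More generally, consider

$$(\mathcal L_\alpha\mu)(x)=\sum_{j=0}^\infty c_{\alpha,j}(x)\,\mu(j),\qquad x>0,\quad\alpha=2,3,\dots\tag{2}$$

We say that (2) *recovers* $F$ if, at every continuity point $x>0$ of $F$, all these series converge and $(\mathcal L_\alpha\mu_F)(x)\to F(x)$ as $\alpha\to\infty$.

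A *formula* is an array (2) that recovers every point mass. Its *kernel* $\phi_{\alpha,x}(t)=\sum_jc_{\alpha,j}(x)t^j$ is therefore entire in $t$, and

$$\phi_{\alpha,x}(t)\to1\quad(0\le t<x),\qquad\phi_{\alpha,x}(t)\to0\quad(t>x).\tag{3}$$

A formula is called

- *finite* if every $\phi_{\alpha,x}$ is a polynomial;
- *bounded* if $\sup_\alpha\sup_{t\ge0}|\phi_{\alpha,x}(t)|<\infty$ for each $x$;
- *equivariant* if $c_{\alpha,j}(x)=c_{\alpha,j}x^{-j}$.

A formula that returns a cdf for every point mass is bounded. A formula recovers $F$ *hereditarily* if it recovers $F(\cdot\mid A)$ for every Borel set $A$ with $F(A)>0$. This is stability under the simplest kind of biased sampling.

*Remark 2.1* The operator (1) is bounded and equivariant. Its kernel is $\gamma_\alpha(t/x)$, where $\gamma_\alpha(y)=\mathbf P(\Gamma_{\alpha-1}>\alpha y)$ and $\Gamma_{\alpha-1}$ is a standard gamma variable of shape $\alpha-1$. By the law of large numbers, every $F$ satisfies

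$$F_\alpha(x):=\int\gamma_\alpha(t/x)\,dF(t)\longrightarrow F(x)\tag{4}$$

at its continuity points. For $j\ge\alpha-1$, the $j$th Taylor coefficient of $\gamma_\alpha$ has modulus $\alpha^j/\{j\,(\alpha-2)!\,(j-\alpha+1)!\}$. Hence (1) recovers $F$ exactly when $\mu(j)^{1/j}=o(j)$, that is, when $\mathbf Ee^{sX}<\infty$ for all $s$.

*Remark 2.2* Without boundedness or heredity, the question for a single law is empty. Let $F$ have unbounded support. Take a finite formula for compactly supported laws, and add to $\phi_{\alpha,x}$ a term $\varepsilon t^j$ that makes the value at $F$ exact. Since $\mu(j)^{1/j}\to\infty$, we can take $j$ so large that this term is smaller than $1/\alpha$ in modulus on $[0,\alpha]$. The new formula recovers $F$ only because the answer has been written into it.

## 3. Bounded formulas

No heredity is assumed in this section.

**THEOREM 3.1** *If a bounded formula recovers $F$, then*

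$$\mathbf Ee^{s\sqrt X}<\infty\quad\text{for every }s>0.\tag{5}$$

*Proof of Theorem 3.1* Fix a continuity point $x$, and let $B$ bound $|\phi_{\alpha,x}|$ on $[0,\infty)$ for all $\alpha$. The even entire function $\psi_\alpha(z)=\phi_{\alpha,x}(z^2)/B$ has modulus at most 1 on the real line. Put

$$M_\alpha(r)=\max\Big\{1,\max_{|z|=r}|\psi_\alpha(z)|\Big\},\qquad\tau_\alpha=\liminf_{r\to\infty}\frac{\log M_\alpha(r)}r.$$

In the upper half-disc of radius $r$, the harmonic measure of the arc at a fixed point $z$ is $(4/\pi+o(1))\operatorname{Im}z/r$ as $r\to\infty$. The two-constants theorem therefore gives

$$|\psi_\alpha(z)|\le\exp\{4\tau_\alpha|\operatorname{Im}z|/\pi\}$$

whenever $\tau_\alpha<\infty$. Suppose that $\tau_\alpha$ were bounded along a subsequence. By Montel's theorem and (3), there would be an entire function equal to $1/B$ on $(0,\sqrt x)$ and to $0$ on $(\sqrt x,\infty)$. This is impossible, so $\tau_\alpha\to\infty$.

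Given $s$, fix $\alpha$ with $\tau_\alpha>2s$. For all large $t$,

$$e^{s\sqrt t}\le M_\alpha(\sqrt t/2)\le1+B^{-1}\sum_j|c_{\alpha,j}(x)|\,(t/4)^j.$$

Since (2) converges, the numbers $|c_{\alpha,j}(x)|\mu(j)$ are bounded in $j$. So the right-hand side is $F$-integrable. ■

To attain (5), we replace the gamma variable of Remark 2.1 by one built from Jackson's kernel. Let $\kappa(v)=\frac3{2\pi}(\sin v/v)^4$, and write

$$h_\alpha(v)=\alpha\kappa(\alpha(v-1))+\alpha\kappa(\alpha(v+1))=\sum_{j\ge0}b_{\alpha,j}v^{2j},\qquad m_\alpha=\int_0^\infty vh_\alpha(v)\,dv.$$

Let $\xi_\alpha$ be independent of $X$, with density $vh_\alpha(v)/m_\alpha$ on $(0,\infty)$. Define

$$(\mathcal L^*_\alpha\mu)(x)=\mu(0)-\frac1{m_\alpha}\sum_{j\ge1}\frac{b_{\alpha,j-1}}{2j}\,\frac{\mu(j)}{x^j}.\tag{6}$$

**THEOREM 3.2** *Under the assumption* (5), *the series* (6) *converges absolutely to the cdf of $X/\xi_\alpha^2$. It is a bounded equivariant formula that recovers every law satisfying* (5).

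*Proof of Theorem 3.2* Termwise integration shows that the kernel, as a function of $y=t/x$, is

$$1-\frac1{m_\alpha}\int_0^{\sqrt y}vh_\alpha(v)\,dv=\mathbf P(\xi_\alpha^2\ge y).$$

The Fourier transform of $h_\alpha$ is bounded and supported in $[-4\alpha,4\alpha]$, so $|b_{\alpha,j}|\le C_\alpha(4\alpha)^{2j}/(2j)!$. The absolute values of the terms of the kernel thus sum to at most $1+C'_\alpha\,ye^{4\alpha\sqrt y}$. Fubini's theorem and (5) give the first assertion.

If $V$ has density $\kappa$, then $\xi_\alpha$ has the size-biased law of $|1+V/\alpha|$. Since $\mathbf E|V|<\infty$, it follows that $\xi_\alpha\to1$ in probability. Hence $X/\xi_\alpha^2$ converges in law to $X$. ■

## 4. General formulas

### 4.1. *Classes of laws*

A *Bernstein weight* is a continuous function $W:[0,\infty)\to[1,\infty)$ with two properties:

- $t^j/W(t)\to0$ as $t\to\infty$, for every $j$;
- for each continuous $g$ with $g/W\to0$ and each $\varepsilon>0$, some polynomial $P$ satisfies $|P-g|\le\varepsilon W$.

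See [10, Ch. VI] for the classical descriptions of these weights. If $\int W\,d\nu<\infty$ for such a weight, then polynomials are dense in $L_1(\nu)$.

We use a standard device for moving zeros. For a polynomial $P$ with zeros $z_i\ne0$ and for $a>0$, put $x_i=\max(|z_i|,a)$ and

$$P^{[a]}(t)=\prod_i\Big(1-\frac t{x_i}\Big),\qquad\sigma_a(P)=\sum_i\frac1{x_i}.$$

Comparing the factors one at a time, we find

$$|P^{[a]}|\le1\ \text{ on }[0,a],\qquad|P^{[a]}|\le|P/P(0)|\ \text{ on }[a,\infty),\qquad|P^{[a]}(z)|\le e^{\sigma_a(P)|z|}\ \text{ on }\mathbb C.\tag{7}$$

The next lemma is the key step. It turns bounds whose constants depend on the measure into one weight for the whole family.

**LEMMA 4.1** *For a family $\mathcal C$ of finite measures on $[0,\infty)$, the following are equivalent.*

(A) *There are polynomials $P_m$ with $P_m(0)\to1$ and $P_m(t)\to0$ for each $t\ge2$, such that $\sup_m\int_{[2,\infty)}|P_m|\,d\nu<\infty$ for each $\nu\in\mathcal C$.*

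(B) *There are polynomials $R_n(t)=\prod_i(1-t/x_{n,i})$, $n\ge2$, with $x_{n,i}\ge n$ and $\sum_i1/x_{n,i}\ge4^n$, such that $\sup_n\int|R_n|\,d\nu<\infty$ for each $\nu\in\mathcal C$.*

(C) *There is a Bernstein weight $W$ with $\int W\,d\nu<\infty$ for each $\nu\in\mathcal C$.*

*Proof of Lemma 4.1* (A)⇒(B). Fix $n\ge2$. Suppose that $\sigma_n(P_m)$ were bounded along a subsequence. By (7), a further subsequence of $P_m^{[n]}$ would converge to an entire function equal to 1 at the origin and to 0 on $[n,\infty)$. Hence $\sigma_n(P_m)\to\infty$.

Choose $m$ with $P_m(0)\ge\frac12$ and $\sigma_n(P_m)\ge4^n$, and put $R_n=P_m^{[n]}$. This choice does not involve $\nu$. By (7),

$$\int|R_n|\,d\nu\le\nu([0,\infty))+2\int_{[2,\infty)}|P_m|\,d\nu.$$

(B)⇒(C). Put

$$W=1+\sum_{n\ge2}2^{-n}|R_n|.\tag{8}$$

Since $|R_n|\le1$ on $[0,n]$, the series converges locally uniformly. Every $\nu\in\mathcal C$ integrates $W$. The degrees of the $R_n$ are unbounded, so $t^j/W\to0$.

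For $s>0$, the function $Q_n(t)=\{1-R_n(t)/R_n(-s)\}/(t+s)$ is a polynomial, and $R_n(-s)\ge s4^n$. As in Mergelyan's criterion [10], we obtain

$$\Big|\frac1{t+s}-Q_n(t)\Big|=\frac{|R_n(t)|}{(t+s)R_n(-s)}\le\frac{2^n}{s^24^n}\,W(t).\tag{9}$$

By the uniqueness theorem for Stieltjes transforms, the functions $1/(t+s)$, $s>0$, span a dense subspace of $C_0[0,\infty)$. That space is in turn dense for the norm $\sup|g|/W$. So $W$ is a Bernstein weight.

(C)⇒(A). Take $P_m$ with $|P_m(t)-(1-t)_+|\le W(t)/m$. ■

**THEOREM 4.1** *A class $\mathcal C$ of laws is hereditarily recovered by one finite formula if and only if there is a Bernstein weight $W$ with $\int W\,dF<\infty$ for all $F\in\mathcal C$. The formula can then be chosen so that, with $F_\alpha$ from* (4),

$$\sup_{x>0}|(\mathcal L_\alpha\mu_F)(x)-F_\alpha(x)|\le\frac1\alpha\int W\,dF.\tag{10}$$

*Proof of Theorem 4.1* Given $W$, take as kernel a polynomial within $W/\alpha$ of $\gamma_\alpha(\cdot/x)$. Then (10) holds for every law integrating $W$. This includes point masses and the conditional laws of members of $\mathcal C$. Now apply (4).

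Conversely, let a finite formula recover $\mathcal C$ hereditarily, and put $P_\alpha=\phi_{\alpha,1}$. For $F\in\mathcal C$ and every Borel set $A\subset[2,\infty)$, heredity gives $\int_AP_\alpha\,dF\to0$. By Nikodym's theorem [11, Ch. IV], a family of finite signed measures that is bounded on each Borel set is bounded in total variation. Together with (3), this gives (A), and Lemma 4.1 applies. ■

*Remark 4.1* Every finite formula can be strictly improved. Let $\mathcal C$ be the class that it recovers hereditarily, and construct $W$ by (8). Replacing $2^{-n}$ by $3^{-n}$ gives a function $W'$, which is still a Bernstein weight by the argument in (9). For each $m$, $W'$ is at most $(2/3)^mW$ plus a function of polynomial growth, so $W'/W\to0$. Thus strictly more laws integrate $W'$ than $W$. For bounded formulas, by contrast, (6) cannot be improved.

### 4.2. *A single law*

Infinite series are now allowed again.

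**THEOREM 4.2** *For a law $F$, the following are equivalent.*

(i) *Some formula recovers $F$ hereditarily.*

(ii) *$F$ integrates a Bernstein weight.*

(iii) *For every $k\ge0$, polynomials are dense in $L_1((1+t)^k\,dF)$.*

(iv) *For every $k\ge0$, there is a polynomial $P$ with $P(-1)=1$ and $\int|P|(1+t)^k\,dF\le1$.*

*In this case the formula can be taken finite.*

*Proof of Theorem 4.2* (i)⇒(ii). Let $\nu$ be the restriction of $F$ to $[2,\infty)$, and fix $\alpha$. By heredity, the Taylor polynomials of $\phi_{\alpha,1}$ have convergent $\nu$-integrals over every Borel set. They therefore converge weakly in $L_1(\nu)$ [11, Ch. IV]. They also converge locally uniformly to $\phi_{\alpha,1}$.

By Mazur's lemma, the weak limit is $\phi_{\alpha,1}$, and some convex combination $P_\alpha$ of them is within $1/\alpha$ of $\phi_{\alpha,1}$ both in $L_1(\nu)$ and uniformly on $[0,\alpha]$. As in the proof of Theorem 4.1, the $P_\alpha$ satisfy (A).

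(ii)⇒(i), with a finite formula, follows from Theorem 4.1.

(ii)⇒(iii). It suffices to show that if $\nu$ integrates a Bernstein weight $W$, then $(1+t)\,d\nu$ also integrates some Bernstein weight. (For perturbation results of this kind, see [12].) Take $P_m$ within $W/m$ of $(1-t)_+$, and put

$$Q_m(t)=\frac{P_m(t)-P_m(1)}{1-t}.$$

Then $Q_m(0)\to1$. For $t\ge2$ we have $Q_m(t)\to0$ and $(1+t)|Q_m(t)|\le3(|P_m(t)|+|P_m(1)|)$. So (A) holds for $(1+t)\,d\nu$.

(iii)⇒(iv). Take $P=1-(1+t)Q$, where $Q$ is a polynomial close to $1/(1+t)$ in $L_1((1+t)^{k+1}dF)$.

(iv)⇒(ii). Let $G$ be the law of $X+1$. For each $k$ there is a polynomial $P_k$ with $P_k(0)=1$ and $\int|P_k|t^k\,dG\le1$. Put

$$R_n(t)=P_k^{[n]}(t)\,(1-t/n)^k,\qquad k=n4^n.$$

The zeros of $R_n$ are at least $n$, and their reciprocals sum to at least $4^n$. By (7), $|R_n|\le1$ on $[0,n]$ and $|R_n|\le|P_k|t^k$ on $[n,\infty)$. Hence $\int|R_n|\,dG\le2$, and (B) holds for $G$. So $G$ integrates a Bernstein weight $W$, and $F$ integrates the Bernstein weight $W(\cdot+1)$. ■

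**COROLLARY 4.1** *Every determinate law is hereditarily recovered by some finite formula. So is at least one solution of every indeterminate Stieltjes moment problem.*

*Proof of Corollary 4.1* The argument is a version of M. Riesz's density theorem [8]. We may assume that $F$ has infinite support. Let $\pi_n$ be its $n$th orthogonal polynomial, normalized by $\pi_n(-1)=1$. The Gauss quadrature $G_n$ is a law on the zeros of $\pi_n$ that has the same moments as $F$ up to order $2n-1$.

Along a subsequence, $G_n$ converges weakly to a law $F^*$ with the moments of $F$. If $F$ is determinate, then $F^*=F$. Since $(1-\pi_n^2)/(1+t)$ is a polynomial of degree $2n-1$,

$$\int\frac{\pi_n^2}{1+t}\,dF^*=\int\frac{dF^*}{1+t}-\int\frac{dG_n}{1+t}\longrightarrow0$$

along that subsequence. By the Cauchy–Schwarz inequality, $\int|\pi_n|(1+t)^k\,dF^*\to0$ along it for every $k$. Thus $F^*$ satisfies (iv). ■

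In the other direction we shall use Stieltjes' classical example.

**LEMMA 4.2** *Let $0<\beta<\frac12$, $c>0$ and $T\ge0$. A finite measure that dominates $c\,e^{-t^\beta}dt$ on $[T,\infty)$ integrates no Bernstein weight.*

*Proof of Lemma 4.2* The integral $\int_0^\infty u^j\exp(-u^\beta e^{i\pi\beta})\,du$ is real for every integer $j\ge0$. Hence $g(u)=\exp(-u^\beta\cos\pi\beta)\sin(u^\beta\sin\pi\beta)$ is orthogonal to all polynomials on $(0,\infty)$.

Choose $b$ with $b^\beta\cos\pi\beta=1$. Then $g(b(t-T))1_{\{t>T\}}$ is also orthogonal to all polynomials, and it is $O(e^{-t^\beta})$. So polynomials are not dense in $L_1$ of the given measure. ■

## 5. Equivariant and universal formulas

### 5.1. *Equivariance*

Truncating (1), or inserting convergence factors that do not depend on $x$, preserves equivariance. The next theorem shows the limits of all such repairs.

**THEOREM 5.1** (i) *A law $F$ is hereditarily recovered by some equivariant formula if and only if there is a Bernstein weight $W$ with*

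$$\int W(t/x)\,dF(t)<\infty\quad\text{for every }x>0.\tag{11}$$

(ii) *Every Carleman law satisfies this condition.*

(iii) *If $Y$ is Poisson with mean 1 and $r>2$, then the law of $Y^r$ is determinate but does not satisfy it.*

Part (ii) is essentially the classical sufficiency result [6], and is included for comparison with (iii).

*Proof of* (i) Given $W$, take $P_\alpha$ within $W/\alpha$ of $\gamma_\alpha$, and use the kernel $P_\alpha(t/x)$.

Conversely, let the kernel be $\phi_\alpha(t/x)$, with $\phi_\alpha(y)=\sum_jc_{\alpha,j}y^j$. Since (2) converges for arbitrarily small $x$, we have $\sum_j|c_{\alpha,j}|\mu(j)\rho^j<\infty$ for all $\rho>0$. Let $P_\alpha$ be the Taylor polynomial of $\phi_\alpha$ of degree $J$. Choose $J=J(\alpha)$ so large that $e_\alpha(y)=\sum_{j>J}|c_{\alpha,j}|y^j$ satisfies

$$e_\alpha(\alpha)\le1/\alpha,\qquad\int e_\alpha(\alpha t)\,dF(t)\le1/\alpha.$$

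For each $x>0$ and each Borel set $A\subset[2x,\infty)$, heredity then gives $\int_AP_\alpha(t/x)\,dF\to0$. By Nikodym's theorem and (3), condition (A) holds for the family of the laws of $X/x$, $x>0$. Lemma 4.1 gives (11). ■

*Proof of* (ii) We may assume that $F\ne\delta_0$. Choose $L_j\to\infty$ so slowly that $M_j=L_j^j\mu(j)$ still satisfies $\sum M_j^{-1/(2j)}=\infty$. Then $W(t)=1+\sum_{j\ge1}t^j/M_j$ satisfies (11).

Suppose that a signed measure $\nu$ with $\int W\,d|\nu|<\infty$ annihilates all polynomials. Its positive and negative parts have equal moments of order $O(M_j)$, so they coincide by Carleman's theorem. By the Hahn–Banach theorem, $W$ is a Bernstein weight. ■

*Proof of* (iii) Let $F$ be the law of $Y^r$, and put $E(t)=\prod_{j\ge1}(1-t/j^r)$. At $t=k^r$, every subproduct has modulus at most $\prod_j(1+k^r/j^r)\le e^{Ck}$. Let $q$ be one of the functions

$$tE(t),\qquad E(t),\qquad tE(t)/(1-t/m^r)\quad(m\ge1),$$

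and let $G$ have the same moments as $F$. Approximate $q$ by its partial products. Fatou's lemma for $G$ and dominated convergence for $F$ give $\int q^2\,dG\le\int q^2\,dF$.

The first choice of $q$ shows that $G$ is carried by $\{k^r:k\ge0\}$. The others show that $G\{m^r\}\le F\{m^r\}$ for all $m\ge0$. Hence $G=F$.

Now suppose that (11) holds. The closed sets

$$\{x\in[1,2]:W(k^r/x)\le N\,k!\ \text{ for all }k\},\qquad N=1,2,\dots,$$

cover $[1,2]$. By Baire's theorem, one of them contains an interval $I$. Since $(k+1)^r/k^r\to1$, every large $y$ has the form $k^r/x$ with $x\in I$, and then $k\le(2y)^{1/r}$.

Choose $1/r<\beta'<\beta<\frac12$. For large $y$ we obtain $W(y)\le N\,k!\le\exp(y^{\beta'})$. So the measure $e^{-t^\beta}dt$ integrates $W$, contrary to Lemma 4.2. ■

### 5.2. *There is no universal formula*

**THEOREM 5.2** (i) *There are four Carleman laws such that no formula recovers all four.*

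(ii) *There is a family of continuum many Carleman laws, no two of which are hereditarily recovered by the same formula.*

*Proof of Theorem 5.2* We adapt Mandelbrojt's decomposition of a smooth function into two quasi-analytic ones [13]. Let $\Lambda$ be the standard log-normal law, and put $t_0=0$, $t_1=1$. Given $t_m\ge1$, put $J_m=\lceil\sqrt{t_m}\rceil$ and choose $t_{m+1}\ge t_m+1$ with

$$\int_{(t_{m+1},\infty)}t^{2J_m}\,d\Lambda\le1.$$

Let $B_m=(t_m,t_{m+1}]$. Suppose that a law is dominated by $C\Lambda$ and vanishes on $B_m$, where $m\ge1$. Its moments satisfy $\mu(j)\le(1+C)t_m^j$ for $j\le2J_m$, and so

$$\sum_{J_m<j\le2J_m}\mu(j)^{-1/(2j)}\ge(1+C)^{-1/2}.$$

If it vanishes on infinitely many of the blocks $B_m$, it is therefore a Carleman law.

(i) The law $d\Lambda'=\{1+\sin(2\pi\log t)\}\,d\Lambda$ has the same moments as $\Lambda$ [14]. Let $A$ be the union of the blocks with even index. Conditioning $\Lambda$ and $\Lambda'$ on $A$ and on its complement gives four Carleman laws. A formula recovering all four would, by linearity, recover both $\Lambda$ and $\Lambda'$. This is impossible.

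(ii) Take continuum many infinite sets $S\subset\{1,2,\dots\}$ with pairwise finite intersections. Let $F_S$ be $\Lambda$ conditioned on the complement of $\bigcup_{m\in S}B_m$. Each $F_S$ is a Carleman law.

For $S\ne S'$ and large $T$, every conditional law of $\Lambda(\cdot\mid(T,\infty))$ is a mixture of conditional laws of $F_S$ and $F_{S'}$. A formula recovering both of these hereditarily would thus recover $\Lambda(\cdot\mid(T,\infty))$ hereditarily. This contradicts Theorem 4.2 and Lemma 4.2. ■

*Remark 5.1* The proof of (i) uses only linearity. It therefore also excludes Borel summation of (1), and iterated limits of linear operations.

Nonlinearity of bounded degree does not help either. Let $Q_{\alpha,x}$ be polynomials of degree at most $d$ in finitely many of $\mu(1),\mu(2),\dots$, and suppose that they recover every Carleman law. Apply them to $(1-\varepsilon)\delta_0+\varepsilon F$, where $F$ is a Carleman law. The resulting polynomials in $\varepsilon$ have degree at most $d$ and converge on $[0,1]$ to $1-\varepsilon+\varepsilon F(x)$. So their coefficients converge, and the affine part of $Q_{\alpha,x}$ recovers every such $F$. This contradicts (i).

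## 6. Comparison with the operator $\mathcal K_\alpha^{-1}$

Table 1 shows that the four levels of linear recovery are all different. Its columns follow from Remark 2.1, Theorems 3.1 and 3.2, Theorem 5.1, and Section 4.2, respectively. For the square of an Exp(1) variable, note that $\mu(j)=(2j)!$, so Carleman's condition holds while (5) fails.

Table 1. Existence of a linear formula. The last two columns refer to hereditary recovery.

| Law | Operator (1) | Bounded | Equivariant | Arbitrary |
|---|---|---|---|---|
| Half-normal | yes | yes | yes | yes |
| Exp(1), Gamma(2, 1) | no | yes | yes | yes |
| Square of Exp(1) | no | no | yes | yes |
| Cube of Poisson(1) | no | no | no | yes |
| Log-Normal(0, 1) | no | no | no | no |

Of the three laws simulated in [1], two are recovered by (6). Like (1), this series is equivariant and returns the cdf of $X$ perturbed by an independent factor. The third law, the log-normal, is not hereditarily recovered by any linear formula. By Corollary 4.1, however, another law with the same moments is.

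Two limitations should be noted. The characterization of classes in Theorem 4.1 is proved for finite formulas, whereas Theorems 3.1, 4.2, 5.1 and 5.2 allow infinite series. Also, all the results concern exact moments. We have not studied how many moments a given accuracy requires, or the effect of estimating them.
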